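\documentclass[final]{siamltex}
\usepackage{amsmath,amssymb}

\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\jw}{\langle\omega\rangle}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cH}{\mathcal{H}}

\title{On One-Sided Boundary Controllability of a String with an Interior Degeneration Moving along a Polygonal Path}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the equation $y_{tt}-(|x-\xi(t)|^{\mu}y_x)_x=0$, with any $\mu>0$, on a bounded interval. The degeneration point $\xi(t)$ stays inside the interval and follows a polygonal path with nonzero slopes. We prove well-posedness in an explicit Hilbert space. We then show that the system is exactly controllable by an $L^2$ Dirichlet control at one endpoint if and only if a characteristic can travel from that endpoint to the other and back within the given time. A suitable excursion of the defect, arbitrarily small and slow, therefore gives one-sided exact controllability for every $\mu$, although a defect at rest with $\mu\ge1$ cuts the string in two. If the path is monotone, null controllability fails even with controls at both endpoints.
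\end{abstract}

\begin{keywords}
Degenerate wave equation, moving defect, boundary control, sidewise energy estimate, exact controllability.
\end{keywords}

\begin{AMS}
35L80, 93B05, 93B07, 93C20.
\end{AMS}

\section{Introduction}

This paper deals with boundary control of a string whose stiffness vanishes at a moving interior point. Fix $T>0$, a bounded interval $\Omega=(c,d)$, and an exponent $\mu>0$. Let $\xi:[0,T]\to\Omega$ be a continuous function such that
\begin{enumerate}
\item[(i)] $[0,T]$ is divided into $n$ closed intervals, called \emph{legs}, on each of which $\xi$ is affine;
\item[(ii)] the slope of $\xi$ is nonzero on every leg.
\end{enumerate}
An example is the excursion
\begin{equation}\label{exc}
\xi(t)=\xi_0+v\min\{t,T-t\},\qquad \xi_0\in\Omega,\quad 0<vT/2<d-\xi_0 .
\end{equation}
Throughout the paper we write
\[
z=x-\xi(t),\qquad a=|z|^\mu,\qquad \gamma=\frac\mu2,\qquad \sigma=\sqrt a=|z|^\gamma,\qquad
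\theta=\frac{\gamma}{2(1+\gamma)}\in\Big(0,\frac12\Big),
\]
and we denote the curve $\{z=0\}$ by $\Gamma$. The controlled system is
\begin{gather}
y_{tt}-(a(t,x)y_x)_x=0\quad\text{in }(0,T)\times\Omega,\label{s1}\\
y(t,c)=f_c(t),\quad y(t,d)=f_d(t),\qquad f_c,f_d\in L^2(0,T),\label{s2}\\
y(0,\cdot)=y_0,\quad y_t(0,\cdot)=y_1.\label{s3}
\end{gather}
It models a soft spot that travels along the string, the material recovering behind it.

For a defect at rest, controllability depends on $\mu$. Degeneration at an endpoint was studied by Gueye \cite{Gueye} and by Alabau-Boussouira, Cannarsa and Leugering \cite{ACL}; the latter authors showed that observability from the regular endpoint holds for $\mu<2$ and fails for $\mu\ge2$. Kogut, Kupenko and Leugering \cite{KKL} placed the defect inside the string and proved exact controllability from \emph{both} ends for $\mu<2$ and large $T$. Their one-sided result assumes the corresponding observability inequality. For $\mu\ge1$ that inequality is false, because the flux vanishes at the defect and the two halves move independently. Bai and Chai \cite{BC} showed that one control suffices in the weakly degenerate case $\mu<1$ and does not in the strongly degenerate one. The same threshold occurs in the parabolic problem \cite{CFM}, and the recent stabilization result \cite{SZ} also requires $\mu<1$ at the junction. Time dependence has been allowed through a moving controlled endpoint \cite{BC2} and through a time-dependent wave speed \cite{AFI}, with the degeneration fixed at an endpoint.

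We ask what remains of this picture when the damaged point of \cite{KKL} moves. We have not found this question in the literature. It is not a small perturbation of the stationary problem: the wave speed vanishes at the defect, so the defect always outruns the waves next to it. Characteristics, that is, solutions of $\dot x=\pm\sigma(t,x)$, cross $\Gamma$ for every $\mu$, but only from the side that the defect is approaching.

Our answer involves the following \emph{round-trip condition}:
\begin{enumerate}
\item[(RT)] the leftward characteristic from $(0,d)$ reaches $x=c$ at some time $t_*$, and the rightward characteristic from $(t_*,c)$ reaches $x=d$ at some time $T_*\le T$.
\end{enumerate}
Under (i)--(ii), and for every $\mu>0$, we prove that (RT) is equivalent to each of exact, null and approximate controllability by $f_d$ alone (Theorem~\ref{main}). The state space is explicit and contains the space $L^2\times H^{-1}_a$ used for a defect at rest. Excursions \eqref{exc} of arbitrarily small speed and amplitude satisfy (RT) for suitable $T$, so both thresholds $\mu=1$ and $\mu=2$ disappear (Corollary~\ref{cor}). On the other hand, a monotone path destroys null controllability even with two controls (Theorem~\ref{drift}). Thus the two-sided result of \cite{KKL} does not survive a uniform drift of the defect, however slow.

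We use the sidewise energy method, in which $x$ is the evolution variable \cite{Z,FZ}, and Lions' Hilbert uniqueness method \cite{Lions}. The usual Gronwall step of the sidewise method fails here, since $a_x/a$ is not integrable across $\Gamma$. The main new point is that, in a thin layer, the singular term is a small fraction of the sidewise energy in a comparable layer (Lemma~\ref{local} and \eqref{delay}). The splitting of frequencies into two zones in Section~\ref{secWP} is a standard device for weakly hyperbolic equations \cite{Y}. That motion can restore controllability is known for moving actuators \cite{MRR}; here the actuator is fixed.

Section~\ref{secP} introduces the function spaces and an estimate for oscillatory integrals. Section~\ref{secWP} constructs the evolution. Observability is studied in Section~\ref{secO}, and the control results are derived in Section~\ref{secC}.

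\section{Preliminaries}\label{secP}

Properties (i)--(ii) are assumed from now on. Constants may depend on $\mu$, $\Omega$, $\xi$ and on fixed auxiliary parameters, but not on the solution. We write $A\asymp B$ if $C^{-1}B\le A\le CB$.

On a leg, characteristics satisfy $\dot z=\pm|z|^\gamma-\xi'$. The right-hand side is continuous, nonzero near $z=0$, and locally Lipschitz elsewhere. Hence characteristics are unique in both time directions and depend continuously on their starting point. Each meets $\Gamma$ at most once per leg, so $x$ is strictly monotone along it.

For $t\in[0,T]$ and an interval $I\subset\Omega$ we define the Hilbert spaces
\[
Y_t(I)=H^\theta(I)+L^2(I,\sigma^{-1}dx),\qquad Z_t(I)=H^{-\theta}(I)\cap L^2(I,\sigma\,dx),
\]
where $\sigma=\sigma(t,\cdot)$, with the usual norms of a sum and of an intersection. Thus $Z_t(I)$ consists of the elements of $H^{-\theta}(I)$ whose restriction to $I\setminus\{\xi(t)\}$ lies in $L^2(\sigma\,dx)$. We put $X_t(I)=Z_t(I)\times Y_t(I)$ and omit $I$ when $I=\Omega$.

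\begin{proposition}\label{spaces}
The following assertions hold, with bounds uniform in $t$.
\begin{enumerate}
\item[(a)] Smooth functions are multipliers of $Y_t$ and $Z_t$. Indicators of intervals are uniformly bounded multipliers. On $\{|z|\ge\rho\}$, with $\rho>0$ fixed, both norms are equivalent to the $L^2$ norm.
\item[(b)] $Z_t(I)$ is the dual of $Y_t(I)$ for a pairing $\langle q,p\rangle$ that extends $\int qp\,dx$. For open $I$, the space $C_c^\infty(I\setminus\{\xi(t)\})$ is dense in both.
\item[(c)] $Y_t\subset L^2(\Omega)\subset Z_t$, and $q\mapsto aq$ is bounded from $Z_t$ to $Y_t$.
\end{enumerate}
\end{proposition}

\begin{proof}
Since $\theta<1/2$, test functions are dense in $H^\theta(I)$, extension by zero is bounded, and indicators of intervals are uniformly bounded multipliers of $H^{\pm\theta}(\R)$; see \cite[Chapter~1, Section~11]{LM}. This gives (a). Removing shrinking neighborhoods of $\xi(t)$ and $\partial I$, and then mollifying, is an approximation procedure in both $H^\theta(I)$ and $L^2(I,\sigma^{-1}dx)$. So $C_c^\infty(I\setminus\{\xi(t)\})$ is dense in these spaces and in their intersection. The dual of their sum is therefore $Z_t(I)$ \cite[Theorem~2.7.1]{BL}. An element of $Y_t(I)$ that annihilates these test functions vanishes, which gives density in $Z_t(I)$. Assertion (c) holds because $\sigma$ is bounded.
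\end{proof}

We also set
\[
V_t=\{w\in H_0^{1-\theta}(\Omega): w_x\in Z_t\},\qquad \cH_t=V_t\times Y_t,\qquad \cH_t^*=Z_t\times V_t',
\]
with $\|w\|_{V_t}=\|w_x\|_{Z_t}$. The map $(w,p)\mapsto(w_x,p)$ identifies $\cH_t$ with $\{(q,p)\in X_t:\langle q,1\rangle=0\}$. In particular, $C_c^\infty(\Omega)$ is dense in $V_t$. Let $H^1_{a,0}$ be the closure of $C_c^\infty(\Omega)$ for the norm $(\int w^2+a(t,\cdot)w_x^2\,dx)^{1/2}$, and let $H_a^{-1}$ be its dual. Then $V_t$ is continuously and densely embedded in $H^1_{a,0}$, so that
\begin{equation}\label{incl}
L^2(\Omega)\times H^{-1}_a\subset\cH_t^* .
\end{equation}

Let $0<\rho\le1/2$. For $|z|\le\rho$, $\omega\in\R$ and integers $k\ge0$ we put
\[
\jw=1+|\omega|,\qquad \lambda=\jw|z|^{1+\gamma},\qquad B_k=\{\omega: 2^k\le\jw<2^{k+1}\}.
\]
Note that $1-2\theta=1/(1+\gamma)$ and $\sigma=\lambda^{2\theta}\jw^{-2\theta}$. Given a real function $\phi\in C^1[-\rho,\rho]$ whose derivative does not vanish, let
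\[
\cI_\phi[m](z)=\int_\R e^{i\omega\phi(z)}m(z,\omega)\,d\omega .
\]
The amplitudes $m$ below are $C^1$ in $z$ on the set considered. Both $m$ and $m_z$ decay rapidly in $\omega$, locally uniformly in $z$.

\begin{lemma}\label{osc}
{\rm(a)} For every interval $I\subset[-\rho,\rho]$,
\[
\|\cI_\phi[m]\|_{L^2(I)}^2\le C\sup_{I}\|m\|_{L^2_\omega}\Big(\sup_I\|m\|_{L^2_\omega}+|I|\sup_I\|m_z\|_{L^2_\omega}\Big).
\]
{\rm(b)} If $|m|\le N(\omega)\min\{\lambda,\lambda^{-1}\}^\theta$ and $|zm_z|\le N(\omega)$ for $z\ne0$, then
\[
\|\cI_\phi[m]\|_{L^2(-\rho,\rho)}\le C\|N\|_{L^2(\R)}.
\]
\end{lemma}

\begin{proof}
Let $F(z,\tau)=\int e^{i\omega\tau}m(z,\omega)\,d\omega$ and fix $z_0\in I$. For $z\in I$,
\[
|F(z,\tau)|^2\le G(\tau):=|F(z_0,\tau)|^2+2\int_I|F(\zeta,\tau)||F_z(\zeta,\tau)|\,d\zeta .
\]
Hence $\int_I|F(z,\phi(z))|^2dz\le C\int_\R G\,d\tau$, and Plancherel's theorem gives (a).

For (b), apply (a) to $m\one_{B_k}$ on each of the two intervals where $2^{-j-1}<|z|^{1+\gamma}\le2^{-j}$. There $\lambda\asymp2^{k-j}$, so the resulting $L^2$ norm is at most $C2^{-\theta|k-j|/2}\|N\|_{L^2(B_k)}$. We sum in $k$, take the $\ell^2$ norm in $j$, and use Young's inequality.
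\end{proof}

Finally, the $J$-method description of $H^s=(L^2,H^1)_{s,2}$ for $0<s<1$ \cite[Section~3.2]{BL} gives, on a fixed interval,
\begin{equation}\label{J}
\Big\|\sum_{k\ge0}u_k\Big\|_{H^s}^2\le C\sum_{k\ge0}2^{2ks}\big(\|u_k\|_{L^2}+2^{-k}\|u_k'\|_{L^2}\big)^2 .
\end{equation}

\section{On well-posedness of the problem with a moving defect}\label{secWP}

Let $w$ solve \eqref{s1} with zero boundary values. Then $W=(q,p)=(w_x,w_t)$ satisfies
\begin{equation}\label{sys}
q_t=p_x,\qquad p_t=(aq)_x,\qquad p(t,c)=p(t,d)=0 .
\end{equation}
A \emph{regular solution} on a leg is a pair $W$ that is continuous on the closed space-time rectangle, has $W(t)\in X_t$, and is a smooth solution of \eqref{sys} off $\Gamma$. By continuity it solves \eqref{sys} across $\Gamma$ in the sense of distributions. For the same reason, $\Gamma$ contributes no boundary terms in the applications of Green's formula below.

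We first study a neighborhood of $\Gamma$ on one leg. After a reflection in $x$ we may assume $\xi'=-v<0$. Fix $\rho\le1/2$ with $\rho^\gamma\le v/2$, and consider the whole strip $\R\times[-\rho,\rho]$ in the variables $(t,z)$. Both characteristic speeds $\dot z=v\pm\sigma$ are positive there. The equations become
\begin{equation}\label{PQ}
q_t=P_z,\qquad p_t=-Q_z,\qquad\text{where}\quad P=p-vq,\quad Q=vp-aq .
\end{equation}
Put
\[
\eta(z)=\int_0^z\frac{d\zeta}{v^2-|\zeta|^\mu},\qquad \psi(z)=\int_0^z|\zeta|^\gamma\eta'(\zeta)\,d\zeta .
\]
Then $q=\eta'(Q-vP)$ and $p=\eta'(vQ-aP)$. It follows that
\begin{equation}\label{rep}
(P,Q)(t,z)=\int_\R e^{i\omega(t-v\eta(z))}(\hat P,\hat Q)(z,\omega)\,d\omega
\end{equation}
solves \eqref{PQ} exactly when
\begin{equation}\label{ode}
\hat P'=i\omega\eta'\hat Q,\qquad \hat Q'=i\omega\eta'a\hat P .
\end{equation}
Primes denote derivatives in $z$. With a solution of \eqref{ode} we associate
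\begin{gather*}
N(z,\omega)^2=b|\hat P|^2+b^{-1}|\hat Q|^2,\qquad b=\max\{\sigma,\jw^{-2\theta}\},\\
A_\pm=\sigma^{-1/2}(\hat Q\pm\sigma\hat P)e^{\mp i\omega\psi},\qquad N(\omega)=N(\rho,\omega).
\end{gather*}

\begin{lemma}\label{lode}
Uniformly in $|z|\le\rho$ and $\omega\in\R$, we have $N(z,\omega)\asymp N(\omega)$. If $\lambda\ge1$, then
\begin{equation}\label{Aest}
|zA_\pm'|\le CN(\omega),\qquad |A_\pm(z,\omega)-A_\pm(\rho\operatorname{sign}z,\omega)|\le CN(\omega)/\lambda .
\end{equation}
\end{lemma}

\begin{proof}
Where $\lambda\le1$, we have $b=\jw^{-2\theta}$ and $|(N^2)'|\le C\jw^{1-2\theta}N^2$. This interval has length at most $2\jw^{2\theta-1}$, so $N$ varies there by a bounded factor.

Now let $\lambda\ge1$ and, say, $z>0$. Then $|\omega|\ge\jw/2$, $|A_+|^2+|A_-|^2=2N^2$, and \eqref{ode} gives
\[
A_\pm'=-\frac\gamma{2z}e^{\mp2i\omega\psi}A_\mp .
\]
So $N$ varies by a bounded factor on any fixed range $1\le\lambda\le\lambda_0$. Let
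\[
g_\pm(z)=\int_z^\rho\frac\gamma{2\zeta}e^{\mp2i\omega\psi(\zeta)}d\zeta .
\]
The function $1/(\zeta\psi')=(v^2-\zeta^\mu)\zeta^{-1-\gamma}$ is positive and decreasing. Integration by parts therefore gives $|g_\pm|\le C/\lambda$. Moreover,
\begin{equation}\label{corr}
(A_\pm-g_\pm A_\mp)'=-g_\pm A_\mp'=O\Big(\frac{N(z,\omega)}{z\lambda}\Big),\qquad
\int_z^\rho\frac{d\zeta}{\zeta\lambda(\zeta,\omega)}\le\frac1{\lambda(z,\omega)} .
\end{equation}
Choose $\lambda_0$ so that $|g_\pm|\le1/2$ for $\lambda\ge\lambda_0$. In this range the vector with components $A_\pm-g_\pm A_\mp$ has length comparable to $N(z,\omega)$, and Gronwall's lemma completes the proof of the first assertion. The equation for $A_\pm$ and integration of \eqref{corr} then give \eqref{Aest}.
\end{proof}

We call $W$ a \emph{strip solution} if it is given by \eqref{rep}--\eqref{ode} with $N(\omega)$ decaying faster than any power. Complex values are allowed. Such a solution is continuous, and it is smooth for $z\neq0$. By Lemma~\ref{lode}, any $C_c^\infty$ data on a line $z=z_0$ determine a strip solution, and
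\begin{equation}\label{line}
[W]:=\|N\|_{L^2(\R)}\asymp\|W(\cdot,\pm\rho)\|_{L^2(\R)},\qquad
\sup_{|z|\le\rho}\int_\R\sigma|q(t,z)|^2dt\le C[W]^2 .
\end{equation}

\begin{lemma}\label{trace}
{\rm(a)} Data at $(t_0,z_0)$ influence a strip solution only between the two characteristics through that point.

{\rm(b)} Every strip solution satisfies $\|W(t)\|_{X_t(\{|z|<\rho\})}\le C[W]$ for all $t$.
\end{lemma}

\begin{proof}
(a) The transfer matrix of \eqref{ode} from $z_0$ to $z$ is entire in $\omega$. By Lemma~\ref{lode} it is polynomially bounded on $\R$. Let $\beta\ge\sigma$ be a positive $C^1$ function. For complex $\omega$, the quantity $F=\beta^2|\hat P|^2+|\hat Q|^2$ satisfies
\[
|F'|\le2\big(|\beta'|/\beta+|\omega|\eta'\beta\big)F .
\]
Letting $\beta$ approach $\sigma$ uniformly, we see that the matrix has exponential type at most $|\psi(z)-\psi(z_0)|$. By the Paley--Wiener--Schwartz theorem, the influence is confined to
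\[
|t-t_0-v(\eta(z)-\eta(z_0))|\le|\psi(z)-\psi(z_0)| .
\]
The boundary curves have $dt/dz=1/(v\pm\sigma)$, so they are the characteristics.

(b) Time translations preserve $N$, so we take $t=0$. Put $\phi=-v\eta$ and $\chi=\chi_0(\omega|z|^{1+\gamma})$, where $\chi_0\in C_c^\infty(-2,2)$ equals $1$ on $[-1,1]$. Inserting $\chi$ and $1-\chi$ in \eqref{rep}, we write $P=P^{\rm lo}+P^{\rm hi}$ and $Q=Q^{\rm lo}+Q^{\rm hi}$. We have $\lambda\le3$ on the support of $\chi$, $\lambda\ge1$ on that of $1-\chi$, and $|z\chi_z|\le C$. For $\lambda\le6$, Lemma~\ref{lode} and \eqref{ode} give
\begin{equation}\label{low}
|\hat P|+\jw^{2\theta-1}|\hat P'|\le C\jw^\theta N(\omega),\qquad
|\hat Q|+\jw^{2\theta-1}|\hat Q'|\le C\jw^{-\theta}N(\omega).
\end{equation}
The same bounds hold for $\chi\hat P$ and $\chi\hat Q$. A subscript $k$ will denote the restriction of frequencies to $B_k$, and $\nu_k=\|N\|_{L^2(B_k)}$.

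\emph{Step 1: weighted bounds.} We have
\[
\sigma^{-1/2}(Q^{\rm hi}\pm\sigma P^{\rm hi})=\cI_{\phi\pm\psi}[(1-\chi)A_\pm],\qquad |(\phi\pm\psi)'|=\frac1{v\pm\sigma}.
\]
For $z>0$, replace $A_\pm(z,\omega)$ by $A_\pm(\rho,\omega)$. By \eqref{Aest} and Lemma~\ref{osc}(b), the error has $L^2$ norm at most $C[W]$. Let $f(\tau)=\int e^{i\omega\tau}A_\pm(\rho,\omega)\,d\omega$. The remaining term is the value at $\phi(z)\pm\psi(z)$ of $f-K_z*f$, where $K_z$ is an $L^1$-normalized dilate of a fixed Schwartz function. It is dominated by a multiple of the Hardy--Littlewood maximal function of $f$ at that point. Hence its $L^2$ norm is at most $C\|f\|_{L^2}\le C[W]$. The case $z<0$ is the same.

By \eqref{low}, the amplitude $m=\sigma^{1/2}\chi\hat P$ satisfies $|m|\le C\lambda^\theta\one_{\{\lambda\le3\}}N$ and $|zm_z|\le CN$. So Lemma~\ref{osc}(b) applies to $\sigma^{1/2}P^{\rm lo}$ as well. Altogether,
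\begin{equation}\label{wt}
\|\sigma^{1/2}P\|_{L^2}+\|\sigma^{-1/2}Q^{\rm hi}\|_{L^2}\le C[W].
\end{equation}

\emph{Step 2: the component $p$.} Write $Q_k^{\rm lo}=\cI_\phi[m]$ with $m=\chi\hat Q\one_{B_k}$. This function is supported in
\[
J_k=\{|z|\le\rho:\ |z|^{1+\gamma}\le3\cdot2^{-k}\},\qquad |J_k|\le C2^{-k(1-2\theta)}.
\]
Its derivative is $i\phi'\cI_\phi[\omega m]+\cI_\phi[m_z]$. Lemma~\ref{osc}(a) and \eqref{low} give
\[
\|\cI_\phi[m]\|_{L^2}+2^{-k}\|\cI_\phi[\omega m]\|_{L^2}\le C2^{-k\theta}\nu_k .
\]
The Cauchy--Schwarz inequality in $\omega$ gives
\[
\|\cI_\phi[m_z]\|_{L^2}\le C|J_k|^{1/2}2^{k/2}2^{k(1-3\theta)}\nu_k\le C2^{k(1-\theta)}\nu_k .
\]
Thus $\|Q^{\rm lo}\|_{H^\theta}\le C[W]$ by \eqref{J}. Together with \eqref{wt}, this bounds $Q$ in $Y_t$ and $\sigma^{1/2}q=\sigma^{1/2}\eta'(Q-vP)$ in $L^2$. It therefore bounds $p=(Q+aq)/v$ in $Y_t$.

\emph{Step 3: $q$ in $H^{-\theta}$.} We claim that
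\begin{equation}\label{Pk}
\|P_k\|_{L^2}\le C2^{k\theta}\nu_k .
\end{equation}
On $J_k$ this follows from Lemma~\ref{osc}(a) and \eqref{low}. Off $J_k$ we have $\sigma\ge2^{-2k\theta}$, and we apply \eqref{wt} to $W_k$. Step 2 gives $\|Q_k\|_{L^2}\le C\nu_k$, so $\|q_k\|_{L^2}\le C2^{k\theta}\nu_k$.

For $k\ge1$, let $u_k$ be the $P$-component of the strip solution obtained by dividing the amplitudes of $W_k$ by $i\omega$. Then $u_k'=q_k$ by \eqref{PQ}, and $\|u_k\|_{L^2}\le C2^{-k(1-\theta)}\nu_k$ by \eqref{Pk}. By \eqref{J}, the sum $u=\sum_{k\ge1}u_k$ satisfies $\|u\|_{H^{1-\theta}}\le C[W]$. Hence $q=q_0+u'$ has norm at most $C[W]$ in $H^{-\theta}$.
\end{proof}

We return to the whole string. Given a time $s$ and a closed interval $J\subset\overline\Omega$, let $J(t)$ be its interval of influence. That is, $J(s)=J$, and as $|t-s|$ increases the endpoints of $J(t)$ move outwards along characteristics, stopping if they reach $\partial\Omega$.

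\begin{lemma}\label{constr}
Let $s$ belong to a given leg and let $W_0\in C_c^\infty(\Omega\setminus\{\xi(s)\})^2$. There is a regular solution on this leg with $W(s)=W_0$ such that
\begin{gather}
\sup_t\|W(t)\|_{X_t}\le C\|W(s)\|_{X_s},\label{E1}\\
\iint_{\{|z|\le\delta\}}|a_x|q^2\,dx\,dt\le C\delta^\gamma\|W(s)\|_{X_s}^2\quad\text{for all }\delta>0,\label{E2}\\
W(s)=\one_JW(s)\quad\Longrightarrow\quad W(t)=\one_{J(t)}W(t).\label{E3}
\end{gather}
\end{lemma}

\begin{proof}
By reflections in $t$ and $x$ we may assume $t\ge s$ and $\xi'=-v<0$. Take $\rho$ as above and so small that $\{|z|\le\rho\}$ stays inside $\Omega$. It suffices to treat data supported in $\{|z|>\rho\}$ and data supported in $\{|z|<\rho\}$. Indeed, we may then use a fixed partition of unity, applying the first case with $\rho/2$ in place of $\rho$.

In the regions $z\le-\rho$ and $z\ge\rho$ the system is strictly hyperbolic with smooth coefficients. Both characteristic families leave the first region through $z=-\rho$, where no condition is imposed. Both enter the second region through $z=\rho$, where all of $W$ is prescribed. In these regions we use the classical results on smooth solutions, $L^2$ estimates including lateral traces, and domains of influence.

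\emph{Data supported in $\{|z|>\rho\}$.} Solve first in $z\le-\rho$. Extend the trace on $z=-\rho$ by zero for $t<s$, and continue it beyond the end of the leg to a $C_c^\infty$ function, at most doubling its $L^2$ norm. It determines a strip solution with $[W]\le C\|W_0\|_{X_s}$. By Lemma~\ref{trace}(a), this solution vanishes for $t\le s$. Finally solve in $z\ge\rho$, with the trace of the strip solution as inflow data. All compatibility conditions hold at the corners.

\emph{Data supported in $\{|z|<\rho\}$.} Suppose first that the support lies in $(z_1,z_2)$, where $[z_1,z_2]\subset[-\rho,\rho]\setminus\{0\}$. In $\R\times[z_1,z_2]$ solve forwards with zero data on $z=z_1$, and backwards with zero data on $z=z_2$. The result is smooth and has compact support. By the Fourier transform in $t$ and \eqref{ode}, it extends to a strip solution. By Lemma~\ref{trace}(a), the extension has compact support and vanishes on $\{z\le z_1,\,t\ge s\}$ and on $\{z\ge z_2,\,t\le s\}$.

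Adding two such solutions, one for each side of the defect, we obtain a compactly supported strip solution with
\[
W(s)=W_0,\qquad W(t,-\rho)=0\ \ (t\ge s),\qquad W(t,\rho)=0\ \ (t\le s).
\]
Let $\tilde W$ be the strip solution with $(\tilde P,\tilde Q)=(Q,P)$ on $z=\rho$. Then $[\tilde W]\asymp[W]$. From \eqref{PQ} we get
\[
\partial_t(\tilde pP-\tilde qQ)+\partial_z(P\tilde Q+Q\tilde P)=0 .
\]
Integrating over $t>s$, and using Proposition~\ref{spaces} and Lemma~\ref{trace}(b), we find
\[
[W]^2\le C\int_\R(P^2+Q^2)(t,\rho)\,dt=C\int_{-\rho}^\rho(\tilde pP-\tilde qQ)(s,z)\,dz\le C[W]\,\|W_0\|_{X_s}.
\]
So again $[W]\le C\|W_0\|_{X_s}$. For $t\ge s$, extend $W$ by zero to $z\le-\rho$ and solve in $z\ge\rho$ as before.

In both cases the pieces match smoothly, since the lines $z=\pm\rho$ are noncharacteristic. Estimate \eqref{E1} follows from Lemma~\ref{trace}(b) and the classical estimates. For $\delta\le\rho$, estimate \eqref{E2} follows from \eqref{line}, because $|a_x|=\mu|z|^{\gamma-1}\sigma$. For larger $\delta$ we use \eqref{E1} as well. Each step of the construction respects domains of influence, which gives \eqref{E3}.
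\end{proof}

\begin{theorem}\label{wp}
Let $\mu>0$ and let $\xi$ satisfy {\rm(i)--(ii)}. There are isomorphisms $U(t,s):X_s\to X_t$, for $s,t\in[0,T]$, such that $U(t,r)U(r,s)=U(t,s)$ and every regular solution satisfies $W(t)=U(t,s)W(s)$. For each $W_0\in X_s$, the function $W(t)=U(t,s)W_0$ satisfies \eqref{E1}--\eqref{E3} on $[0,T]$. Moreover, $U(t,s)$ maps $\cH_s$ onto $\cH_t$.
\end{theorem}

\begin{proof}
We work first on one leg. Suppose that regular solutions $W_j$ satisfy $W_j(r)\to0$ in $X_r$ and $W_j(t)\to D$ in $X_t$. We claim that $D=0$.

The function $w_j=\int_c^xq_j\,dx$ is $C^1$ and satisfies $\partial_tw_j=p_j$. Its value $m_j$ at $x=d$ does not depend on time. By Proposition~\ref{spaces}(a), $w_j(r)\to0$ uniformly, so $m_j\to0$. Take $\varphi_0,\varphi_1\in C_c^\infty(\Omega\setminus\{\xi(t)\})$. Let $\tilde W$ be a regular solution with data $(\varphi_0',\varphi_1)$ at time $t$. The corresponding $\tilde w$ vanishes at both ends, and Green's formula gives
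\[
\int_\Omega\big(p_j(t)\varphi_0-w_j(t)\varphi_1\big)dx
=\int_\Omega(p_j\tilde w-w_j\tilde p)(r)\,dx-m_j\int_r^t(a\tilde q)(\tau,d)\,d\tau .
\]
The right-hand side tends to zero, and the claim follows.

In particular, regular solutions are determined by their data. So Lemma~\ref{constr} and density define bounded linear operators $U(t,s)$. Given a regular solution $W$, apply the claim to the differences between $W$ and the solutions of Lemma~\ref{constr} whose data tend to $W(r)$. This yields $W(t)=U(t,r)W(r)$, hence the composition law and invertibility.

Properties \eqref{E1}--\eqref{E3} and the conservation of $\langle q,1\rangle$ pass to the limit. For \eqref{E3} we approximate by data supported in $J$, using Proposition~\ref{spaces}. The space $X_t$ does not depend on the slope of $\xi$, so we can compose the operators of consecutive legs.
\end{proof}

We call $W(t)=U(t,s)W_0$ a \emph{mild solution} and put $\|W\|=\sup_t\|W(t)\|_{X_t}$. If $\langle q,1\rangle=0$, we use the same name for the function $w$ with $(w_x,w_t)=W$ and $w(t)\in V_t$. On each leg, a mild solution is a limit of regular solutions in the norms on the left of \eqref{E1} and \eqref{E2}. The integral relations below are obtained for regular solutions, passed to the limit, and summed over the legs.

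\section{On Boundary Observability}\label{secO}

We now use the variables $(t,x)$ again. The energy density $E=p^2+aq^2$ of a regular solution satisfies, off $\Gamma$,
\begin{equation}\label{id}
E_t=2(apq)_x+a_tq^2,\qquad E_x=2(pq)_t-a_xq^2 .
\end{equation}

\begin{lemma}\label{hidden}
For every mild solution, $p$ and $\sigma q$ belong to $C(\overline\Omega;L^2(0,T))$, and
\[
\sup_{x\in\overline\Omega}\int_0^TE(t,x)\,dt\le C\|W\|^2 .
\]
\end{lemma}

\begin{proof}
For a regular solution on a leg $[t',t'']$, the second identity in \eqref{id} gives
\[
\int_{t'}^{t''}\big(E(t,x_2)-E(t,x_1)\big)dt
=2\Big[\langle q,\one_{(x_1,x_2)}p\rangle\Big]_{t'}^{t''}-\int_{t'}^{t''}\!\!\int_{x_1}^{x_2}a_xq^2\,dx\,dt .
\]
The right-hand side is $O(\|W\|^2)$ by Proposition~\ref{spaces} and \eqref{E2}. Since $\iint E\le C\|W\|^2$, averaging over one of the two points proves the bound. Approximation gives the assertion for mild solutions.
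\end{proof}

Suppose that (RT) holds. Write its leftward characteristic as $t=t^-(x)$ and its rightward one as $t=t^+(x)$. These functions are continuous, $t^-$ decreases, $t^+$ increases, and $t^\pm(c)=t_*$. Put
\[
\Delta=\{(t,x):x\in\overline\Omega,\ t^-(x)\le t\le t^+(x)\},\qquad
M(x)=\int_{t^-(x)}^{t^+(x)}E(t,x)\,dt .
\]

\begin{lemma}\label{side}
Assume {\rm(RT)}. For every mild solution and $c\le x_1\le x_2\le d$,
\[
M(x_1)\le M(x_2)+\iint_{\Delta\cap\{x_1\le x\le x_2\}}|a_x|q^2\,dx\,dt .
\]
\end{lemma}

\begin{proof}
For a regular solution, integrate the second identity in \eqref{id} over the part of this region that lies in one leg. The sides $t=t^\pm(x)$ contribute $\int(p\pm\sigma q)^2|dt|\ge0$ to the increment of $M$. We drop these terms. All remaining terms pass to the limit, by Lemma~\ref{hidden}, \eqref{E1} and \eqref{E2}. The horizontal sides give terms $\pm2\langle q,\one_Ip\rangle$, which cancel when we sum over the legs.
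\end{proof}

The next lemma allows us to apply \eqref{E2} with a local bound for $M$ in place of the norm of the whole solution.

\begin{lemma}\label{local}
Assume {\rm(RT)}. There are $\delta_0\in(0,1)$, $L\ge1$ and $C>0$ with the following property. Let $0<\delta\le\delta_0$, $h=\delta^{1+\gamma}$ and $x_0\in\overline\Omega$. Let $G$ be the part of
\[
\Delta\cap\{|x-x_0|\le h,\ |z|\le\delta\}
\]
that lies in one given leg. Then every mild solution $W$ coincides on the time sections of $G$ with a mild solution $\tilde W$ such that
\[
\|\tilde W\|^2\le CM_0,\qquad M_0:=\sup\{M(x):x\in\overline\Omega,\ |x-x_0|\le Lh\}.
\]
\end{lemma}

\begin{proof}
Constants in this proof do not depend on $\delta$ or $x_0$. Let $v_0$ and $v_1$ be the least and the greatest value of $|\xi'|$. The set
\[
\Theta=\{t:|\xi(t)-x_0|\le2\delta\}
\]
meets each leg in an interval of length at most $4\delta/v_0$. All times occurring in $G$ lie in one of these intervals, so $G$ has diameter $O(\delta)$. We may assume that $G\neq\emptyset$.

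Since $\Gamma$ stays away from $x=c$, the difference $t^+-t^-$ is bounded below near $\Gamma$ by a positive constant. The functions $t^\pm$ are uniformly continuous. Hence there is a fixed $\kappa>0$ such that, for small $\delta$, either $t\ge t^-(x)+\kappa$ throughout $G$ or $t\le t^+(x)-\kappa$ throughout $G$. We treat the first case. The second is the same with time reversed.

Let $t_0$ be the earliest time in $G$, and put
\[
K=(n+1)(2+4/v_0),\qquad K_1=3+Kv_1,\qquad L=1+2KK_1^\gamma .
\]
Take $\delta_0$ so small that $Lh<\delta$ and $K\delta<\kappa$. The set $[t_0-K\delta,t_0]\setminus\Theta$ has at most $n+1$ components and measure at least $2(n+1)\delta$. It therefore contains an interval $[t_1-\delta,t_1]$.

Follow both characteristics through each point of $G$ back to time $t_1$, and let $I$ be the smallest closed interval containing their positions. Let $R$ be the backward region of influence of $\{t_1\}\times I$ for $t_1-\delta\le t\le t_1$.

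In the box $|t-t_0|\le K\delta$, $|x-x_0|\le\delta$ we have $|z|\le K_1\delta$. For small $\delta$ this box does not meet the ends of the string. While a broken characteristic stays in the box, its $x$-coordinate changes by at most $2K\delta(K_1\delta)^\gamma=(L-1)h$. So the curves just used do not leave the box, and
\begin{equation}\label{R}
|x-x_0|\le Lh,\qquad \delta\le|z|\le K_1\delta\qquad\text{on }R .
\end{equation}

Moreover, $R\subset\Delta$. Indeed, $R$ lies within $O(\delta)$ of $G$, so it lies above $t=t^-(x)$ for small $\delta$. The set $\{t\le t^+(x)\}$ has intervals as time sections, and no characteristic followed backwards can leave it. For rightward characteristics this follows from uniqueness, and for leftward ones from the monotonicity of $t^+$.

By \eqref{R}, $|a_t|\le Ca/\delta$ on $R$. We also have $|2apq|\le\sigma E$. The first identity in \eqref{id} and Gronwall's lemma show that $\int_IE(t_1,x)\,dx$ is at most $C$ times the energy on any earlier time section of $R$. Averaging over these sections, we obtain
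\[
\int_IE(t_1,x)\,dx\le\frac C\delta\iint_RE\,dx\,dt\le\frac{Ch}\delta M_0=C\delta^\gamma M_0 .
\]

The Sobolev embedding $L^r\subset H^{-\theta}$, where $1/r=1/2+\theta$, and H\"older's inequality give $\|\one_Iq\|_{H^{-\theta}}^2\le C|I|^{2\theta}\int_Iq^2dx$. Here $|I|^{2\theta}\le Ch^{2\theta}=C\delta^\gamma$. Since $\sigma\asymp\delta^\gamma$ on $R$, it follows that
\[
\|\one_IW(t_1)\|^2_{X_{t_1}}\le C\int_I\big(\delta^{-\gamma}p^2+\delta^\gamma q^2\big)dx
\le C\delta^{-\gamma}\int_IE(t_1,x)\,dx\le CM_0 .
\]
Let $\tilde W$ be the mild solution with $\tilde W(t_1)=\one_IW(t_1)$. It satisfies the required bound by \eqref{E1}. Applying \eqref{E3} to the two components of $\Omega\setminus I$, we see that $W-\tilde W$ vanishes on the time sections of $G$.
\end{proof}

\begin{theorem}\label{obs}
Let $\mu>0$ and let $\xi$ satisfy {\rm(i)--(ii)}. If {\rm(RT)} holds, then all mild solutions satisfy
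\begin{equation}\label{obsineq}
\int_0^Tw_x^2(t,d)\,dt\asymp\|(w(0),w_t(0))\|_{\cH_0}^2 .
\end{equation}
If {\rm(RT)} fails, there is a nonzero mild solution $w$ with $w_x(\cdot,d)=0$ on $(0,T)$.
\end{theorem}

\begin{proof}
Assume (RT). The upper bound for the integral is contained in Lemma~\ref{hidden}. We prove the lower bound in two steps.

\emph{Step 1: $\sup M\le CM(d)$.} Let $\delta\le\delta_0$, $h=\delta^{1+\gamma}$, $x_0\in\overline\Omega$ and $x_1=\min\{x_0+h,d\}$. Apply Lemma~\ref{side} between $x_0$ and $x_1$. Where $|z|>\delta$, we have $|a_x|q^2\le\mu E/\delta$. This part of the integral is at most $\mu hM_0/\delta=\mu\delta^\gamma M_0$. The rest of the region is covered by at most $n$ sets $G$ as in Lemma~\ref{local}. On each of them we replace $W$ by $\tilde W$ and use \eqref{E2}. Thus
\begin{equation}\label{delay}
M(x_0)\le M(x_1)+C_0\delta^\gamma\sup_{|x-x_0|\le Lh}M(x),
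\end{equation}
where $C_0$ and $L$ do not depend on $\delta$ or $x_0$.

Let $S=\sup_{x\in\overline\Omega}e^{(x-d)/h}M(x)$, which is finite by Lemma~\ref{hidden}. Multiplying \eqref{delay} by $e^{(x_0-d)/h}$ and taking the supremum, we get
\[
S\le M(d)+\big(e^{-1}+C_0e^L\delta^\gamma\big)S .
\]
Fix $\delta$ so that the factor in parentheses is at most $1/2$. Then $\sup M\le2e^{(d-c)/h}M(d)$.

\emph{Step 2: $\|W(t_*)\|^2_{X_{t_*}}\le C\sup M$.} The whole section $\{t_*\}\times\overline\Omega$ lies in $\Delta$. Lemma~\ref{local} with $x_0=\xi(t_*)$ gives the required bound for $\one_{\{|z|\le h\}}W(t_*)$.

For the remaining part, let $\varphi(z)\ge0$ be smooth, zero near $0$, and equal to $1$ for $|z|\ge h$. The functions $r_\pm=p\mp\sigma q$ satisfy $(\partial_t\pm\sigma\partial_x)r_\pm=(\sigma\sigma_x\mp\sigma_t)q$. Therefore
\[
\big|(\varphi r_\pm^2)_t\pm(\sigma\varphi r_\pm^2)_x\big|\le CE .
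\]
Integrate over $\Delta\cap\{\pm(t-t_*)\ge0\}$. There is no flux through the side $t=t^\pm(x)$, so
\[
\int_\Omega(\varphi r_\pm^2)(t_*,x)\,dx\le CM(d)+C\iint_\Delta E\,dx\,dt\le C\sup M .
\]
This bounds $W(t_*)$ in $L^2(\{|z|\ge h\})$ and completes Step 2. Since $M(d)=\int_0^{T_*}(aw_x^2)(t,d)\,dt$, the two steps and \eqref{E1} give \eqref{obsineq}.

Now suppose that (RT) fails. Let $x=\ell(t)$ be the leftward characteristic from $(0,d)$. Let $\bar t$ be the time at which it reaches $c$, with $\bar t=T$ if it does not. The rightward characteristic from $(\bar t,c)$ has not reached $d$ by time $T$. By continuous dependence, the same is true of the rightward characteristic from some point $(s,x_1)$ with $0<s<\bar t$ and $c<x_1<\ell(s)$. The leftward characteristic through $(s,x_1)$ stays strictly to the left of $\ell$ on $[0,s]$. Take $w(s)=0$ and a nonzero $w_t(s)\in C_c^\infty(c,x_1)$. By \eqref{E3}, this solution vanishes near $x=d$ for all $t\in[0,T]$.
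\end{proof}

If the defect never turns back, some of the waves that follow it never catch up with it.

\begin{proposition}\label{wkb}
Let $\mu>0$ and let $\xi$ be monotone and satisfy {\rm(i)--(ii)}. There are mild solutions $w^k$, $k\in\mathbb N$, such that
\[
\liminf_{k\to\infty}\|w_t^k(0)\|_{L^2(\Omega)}>0,\qquad
\|w_x^k(\cdot,c)\|_{L^2(0,T)}+\|w_x^k(\cdot,d)\|_{L^2(0,T)}\le C/k .
\]
\end{proposition}

\begin{proof}
We may assume that $\xi$ decreases. Then $\dot z>0$ along characteristics near $\Gamma$. So the leftward characteristics starting from a compact interval $J\subset(\xi(0),d)$ fill, for $0\le t\le T$, a compact tube $\Sigma$ that meets neither $\Gamma$ nor the ends.

We use the classical construction of geometric optics in $\Sigma$. Solve
\[
\phi_t=\sigma\phi_x,\qquad 2\phi_t(\alpha_t-\sigma\alpha_x)+\big(\phi_{tt}-(a\phi_x)_x\big)\alpha=0,
\]
with $\phi(0,x)=x$ and with $\alpha(0,\cdot)\not\equiv0$ smooth and supported in the interior of $J$. The functions $\phi$ and $\alpha$ are smooth on each leg. Moreover, $\phi$, $\phi_t$ and $\alpha$ are continuous on $\Sigma$, and $\phi_t>0$. The function $u^k=k^{-1}\alpha\sin(k\phi)$ solves \eqref{s1} on each leg up to an error $O(1/k)$ supported in $\Sigma$. Between legs, $u^k$ is continuous and $u^k_t$ jumps by $O(1/k)$.

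Let $w^k$ be the mild solution with the initial data of $u^k$. Then
\[
\|w_t^k(0)\|_{L^2}^2\to\frac12\int_\Omega(a\alpha^2)(0,x)\,dx>0.
\]
Divide the legs, independently of $k$, into intervals $[s_i,s_{i+1}]$ so short that no characteristic starting in $\Sigma$ reaches $\Gamma$ or the ends during one of them. On such an interval, the exact solution with the data of $u^k$ at time $s_i$ vanishes near the ends. By the classical energy estimate, it differs from $u^k$ by $O(1/k)$ in $\cH_t$. By induction on $i$ and \eqref{E1}, it differs from $w^k$ by a mild solution of norm $O(1/k)$. Lemma~\ref{hidden} now bounds the traces of $w^k$.
\end{proof}

\begin{example}\label{ex}
{\rm Consider the excursion \eqref{exc}, and put $\ell_1=\xi_0-c$ and $\ell_2=d-\xi_0$. The reflection $t\mapsto T-t$ exchanges the two families of characteristics. Hence (RT) holds exactly when the leftward characteristic from $(0,d)$ reaches $c$ by time $T/2$. On the first leg it satisfies $\dot z=-(v+|z|^\gamma)$, so (RT) reads
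\[
T\ge\Phi(T):=2\int_{-\ell_1-vT/2}^{\ell_2}\frac{dz}{v+|z|^{\mu/2}} .
\]
Since $0<\Phi'\le v/(v+\ell_1^\gamma)<1$, this means $T\ge T_v$, where $T_v$ is the unique fixed point of $\Phi$. The same bound gives $\Phi(0)\le T_v\le(1+v\ell_1^{-\gamma})\Phi(0)$. Consequently, as $v\to0$,
\[
T_v\sim\begin{cases}
\dfrac4{2-\mu}\big(\ell_1^{1-\mu/2}+\ell_2^{1-\mu/2}\big),&0<\mu<2,\\[2ex]
4\log(1/v),&\mu=2,\\[1ex]
\dfrac{8\pi}{\mu\sin(2\pi/\mu)}\,v^{2/\mu-1},&\mu>2 .
\end{cases}
\]
In all three cases the amplitude $vT_v/2$ tends to zero.

The direction of the excursion matters. A characteristic can pass from $z>0$ to $z<0$ only while $\xi'>0$, and back only while $\xi'<0$. So the mirror path $\xi_0-v\min\{t,T-t\}$ never satisfies (RT).}
\end{example}

\section{On Boundary Exact Controllability}\label{secC}

For $\mathbf y=(y^0,y^1)\in\cH_t^*$ and a mild solution $w$, we write
\[
\{\mathbf y,w\}_t=\langle y^1,w(t)\rangle_{V_t';V_t}-\langle y^0,w_t(t)\rangle_{Z_t;Y_t}.
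\]

\begin{definition}\label{def}
Let $\mathbf y_0=(y_0,y_1)\in\cH_0^*$ and $f_c,f_d\in L^2(0,T)$. The solution by transposition of \eqref{s1}--\eqref{s3} is the family $\mathbf y(t)=(y(t),y_t(t))\in\cH_t^*$ such that
\begin{equation}\label{transp}
\{\mathbf y(t),w\}_t=\{\mathbf y_0,w\}_0-\int_0^t\big(f_d(s)(aw_x)(s,d)-f_c(s)(aw_x)(s,c)\big)ds
\end{equation}
for all $t\in[0,T]$ and all mild solutions $w$.
\end{definition}

By Theorem~\ref{wp} and Lemma~\ref{hidden}, the right-hand side of \eqref{transp} is a bounded linear functional of $(w(t),w_t(t))\in\cH_t$. So the solution exists, is unique, and satisfies
\[
\sup_t\|\mathbf y(t)\|_{\cH_t^*}\le C\big(\|\mathbf y_0\|_{\cH_0^*}+\|f_c\|_{L^2(0,T)}+\|f_d\|_{L^2(0,T)}\big).
\]
On a leg, \eqref{transp} is Green's formula for every solution $y$ that is $C^1$ and is smooth off $\Gamma$.

The system is \emph{exactly controllable} in time $T$ if, from every $\mathbf y_0\in\cH_0^*$, the reachable states $\mathbf y(T)$ fill $\cH_T^*$. It is \emph{null controllable} if they always include $0$, and \emph{approximately controllable} if they are always dense in $\cH_T^*$.

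\begin{theorem}\label{main}
Let $\mu>0$ and let $\xi:[0,T]\to\Omega$ satisfy {\rm(i)--(ii)}. For system \eqref{s1}--\eqref{s3} with $f_c=0$ and $f_d\in L^2(0,T)$, the following are equivalent:
\begin{enumerate}
\item[(a)] the round-trip condition {\rm(RT)} holds;
\item[(b)] the system is exactly controllable in time $T$;
\item[(c)] the system is null controllable in time $T$;
\item[(d)] the system is approximately controllable in time $T$.
\end{enumerate}
In this case the control can be chosen as a bounded linear function of the initial and final states.
\end{theorem}

\begin{proof}
Assume (a). We identify mild solutions with their initial data in $\cH_0$. By Theorem~\ref{obs}, the bilinear form
\[
\Lambda(\hat w,w)=\int_0^T(a\hat w_xw_x)(t,d)\,dt
\]
is continuous and coercive. Let $\mathbf y_0\in\cH_0^*$ and $\mathbf y_T\in\cH_T^*$. By the Lax--Milgram lemma there is a unique $\hat w$ such that
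\[
\Lambda(\hat w,w)=\{\mathbf y_0,w\}_0-\{\mathbf y_T,w\}_T\quad\text{for all }w .
\]
It depends linearly and continuously on $(\mathbf y_0,\mathbf y_T)$. With $f_d=\hat w_x(\cdot,d)$, relation \eqref{transp} gives $\{\mathbf y(T),w\}_T=\{\mathbf y_T,w\}_T$ for all $w$. Since $U(T,0)$ maps $\cH_0$ onto $\cH_T$, we conclude that $\mathbf y(T)=\mathbf y_T$. This proves (b), which implies (c) and (d).

If (a) fails, take the nonzero solution $w$ with $w_x(\cdot,d)=0$ given by Theorem~\ref{obs}. Then $\{\mathbf y(T),w\}_T=\{\mathbf y_0,w\}_0$ for every control. The reachable states thus lie in a closed affine hyperplane, which misses the origin for a suitable $\mathbf y_0$. So (b), (c) and (d) all fail.
\end{proof}

\begin{corollary}\label{cor}
Let $\mu>0$, $\xi_0\in\Omega$ and $\varepsilon>0$. There are $T>0$ and an excursion \eqref{exc} with $|\xi-\xi_0|\le\varepsilon$ and $|\xi'|\le\varepsilon$ for which \eqref{s1}--\eqref{s3} is exactly controllable by $f_d$ alone. In particular, with $a=|x-\xi_0|^\mu$, any state in $L^2(\Omega)\times H_a^{-1}$ can be steered to any other.
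\end{corollary}

\begin{proof}
Take $v$ small and $T=T_v$ in Example~\ref{ex}, and use Theorem~\ref{main} and \eqref{incl}.
\end{proof}

\begin{theorem}\label{drift}
Let $\mu>0$ and $T>0$, and let $\xi:[0,T]\to\Omega$ be monotone and satisfy {\rm(i)--(ii)}. There is $y_0\in L^2(\Omega)$ such that no pair $f_c,f_d\in L^2(0,T)$ steers $(y_0,0)$ to zero in time $T$.
\end{theorem}

\begin{proof}
Suppose the contrary, and insert the solutions $w^k$ of Proposition~\ref{wkb} into \eqref{transp} with $t=T$. We find that $k\int_\Omega y_0\,w_t^k(0)\,dx$ is bounded in $k$ for each $y_0\in L^2(\Omega)$. By the uniform boundedness principle, $k\|w_t^k(0)\|_{L^2}$ is bounded. This contradicts Proposition~\ref{wkb}.
\end{proof}

\begin{remark}
{\rm The proofs use that the speed of the defect is piecewise constant and nonzero, and that the exponent is the same on both sides. We make no claim about paths with periods of rest or smooth turning points, or about the unequal exponents allowed in \cite{KKL}. The cost of the control in Corollary~\ref{cor} depends on $\varepsilon$, and we have not estimated this dependence.}
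\end{remark}

\end{document}
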